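# Approximating Minkowski Centers under Convex Polynomial Constraints: Algorithms and Matching Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Minkowski center of a convex body solves a robust optimization problem that is tractable for polyhedra but in general requires maximizing convex functions. We determine how much accuracy a polynomial-time algorithm must give up. Consider a body defined by any number of convex polynomial inequalities of degree at most a fixed even number $d$, given with a strictly feasible point and an inner and an outer ball. We compute in polynomial time a point whose asymmetry (the inverse of its symmetry) exceeds the optimal one by at most $d(d+2)/8+\varepsilon$. Unless P = NP, no smaller additive constant is possible. In the same input model, the threshold for approximating the symmetry measure is a factor of 2 for intersections of ellipsoids and a factor of 3 for second-order cone constraints. For ellipsoids, we also give a second-order cone formulation with the same guarantee and, when their number is fixed, a polynomial-time algorithm of arbitrary accuracy.

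*Key words:* Minkowski center; Robust optimization; Convex polynomials; Hardness of approximation

*History:* January 2027

## 1. Introduction

The symmetry of a convex body $\mathcal C\subseteq\mathbb R^n$ about a point $x\in\mathcal C$ is
$$\operatorname{sym}(x,\mathcal C):=\max\{\lambda\ge0 : x+\lambda(x-y)\in\mathcal C,\ \forall y\in\mathcal C\}.$$
Its maximizers are the Minkowski centers of $\mathcal C$, and its maximum $\operatorname{sym}(\mathcal C)$ lies in $[1/n,1]$. These notions are affinely invariant and independent of the description of $\mathcal C$. Among other uses, they control how well $\mathcal C$ can be rounded by an ellipsoid (Xiong and Freund 2026).

For $\mathcal C=\{x: f_i(x)\le 0,\ \forall i\in[m]\}$, den Hertog et al. (2024, Proposition 2) showed that a Minkowski center $w/(1+\lambda)$ is obtained from the robust optimization problem
$$\max_{w,\ \lambda\ge0}\ \lambda\quad\text{s.t.}\quad \frac{w}{1+\lambda}\in\mathcal C,\qquad f_i(w-\lambda y)\le0,\quad\forall y\in\mathcal C,\ \forall i\in[m].\tag{1}$$
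They solve (1) exactly for polyhedra. For two ellipsoids, they relax the inner maximization over $y$ and show that this relaxation has ratio at least $\big((1-\gamma)/(\sqrt2+\gamma)\big)^2$, where $\gamma\in[0,1)$ depends on the position of the ellipsoids (their Proposition 10). This ratio concerns the inner problem rather than the symmetry of the point returned, and it vanishes as $\gamma\to1$.

This paper gives guarantees on the symmetry itself, for any number of nonlinear constraints, together with matching hardness results.

### 1.1. Contributions and structure

Write $s(x,\mathcal C):=1/\operatorname{sym}(x,\mathcal C)$ and $s(\mathcal C):=1/\operatorname{sym}(\mathcal C)$ for the asymmetry. Our main result (Corollary 1) concerns convex polynomials $f_i$ of degree at most a fixed even $d$, in the usual input model of the ellipsoid method (Assumption 1). A point $\hat x$ with
$$s(\hat x,\mathcal C)\le s(\mathcal C)+\frac{d(d+2)}8+\varepsilon$$
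can be found in polynomial time, and the constant $d(d+2)/8$ cannot be lowered unless P = NP. The loss depends neither on $n$, nor on $m$, nor on the data.

- In Section 2, we show that (1) can be approximated using only *linear* optimization over $\mathcal C$. For polynomial and for second-order cone constraints, we obtain a point of symmetry at least $\Phi(\operatorname{sym}(\mathcal C))-\varepsilon$, where the function $\Phi$ depends only on the class of constraints (Theorem 1).
- In Section 3, we show that $\Phi(\sigma)$ is optimal unless P = NP (Theorem 2). For estimating the symmetry, this holds at every level $\sigma\in(0,1)$. For finding a point, it holds below an explicit level, which is $(\sqrt5-1)/2$ for ellipsoids.
- In Section 4, we consider intersections of ellipsoids. We give a second-order cone formulation of value at least $\operatorname{sym}(\mathcal C)/(1+\operatorname{sym}(\mathcal C))$, and deduce the same bound for the relaxation of den Hertog et al. For two ellipsoids, or any fixed number, we compute a point of symmetry at least $\operatorname{sym}(\mathcal C)-\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$.

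### 1.2. Notations

We write $[m]=\{1,\dots,m\}$, $\mathbf e$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm, and $B(x,r)$ for the closed Euclidean ball. For $\sigma\ge0$, let
$$\mathcal X_\sigma:=\{x\in\mathbb R^n:(1+\sigma)x-\sigma\mathcal C\subseteq\mathcal C\}.$$
This set is closed and convex. Each of its points is a convex combination of two points of $\mathcal C$, so $\mathcal X_\sigma=\{x\in\mathcal C:\operatorname{sym}(x,\mathcal C)\ge\sigma\}$. Running times refer to the Turing model. Results of den Hertog et al. are numbered as in their preprint of January 2022.

### 1.3. Literature review

For polytopes given by facets or vertices, Minkowski centers can be computed by linear optimization (Belloni and Freund 2008, Brandenberg and König 2015, den Hertog et al. 2024). For other bodies, the guarantees we know of depend on the dimension or on the size of the description. For instance, Zhang and Xia (2026) prove a sharp ellipsoidal rounding of factor $m$ at the analytic center of $m$ convex quadratic inequalities, so that this center has symmetry at least $1/m$.

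The inner problem of (1) over ellipsoids has been studied extensively. The semidefinite bounds of Nemirovski et al. (1999) and Tseng (2003) deteriorate with $m$. The bound of Xia et al. (2021) for balls, which den Hertog et al. adapt, deteriorates with $\gamma$. For fixed $m$, the inner problem can be solved to any accuracy in polynomial time (Bienstock 2016, building on Barvinok 1993), a fact we use in Section 4.2. For unbounded $m$, even maximizing a norm over a symmetric polytope admits no constant-factor approximation unless P = NP (Brieden 2002). We get around this obstacle by using a special feature of (1): the function being maximized also appears among the constraints on $y$.

Several of our tools are borrowed. Running the ellipsoid method until a test fails to produce a cut is the round-or-cut principle (Carr et al. 2000). Encoding a two-prover game in a quadratic problem over a polytope follows Bellare and Rogaway (1995), and Lemma 4 is a variant of Brieden's result with additional structure. The list-pruning argument in Section 3.2 comes from the theory of membership comparable sets (Beigel et al. 1995, Ogihara 1995).

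## 2. Linearizing the robust optimization formulation

We consider two types of classes of constraints $f(x)\le0$. Both contain the linear constraints.

- $\mathsf{Poly}_d$, for a fixed even $d\ge2$: $f$ is a polynomial of degree at most $d$, promised to be convex on $\mathbb R^n$.
- $\mathsf{SOC}$: $f(x)=\|u(x)\|-\tau(x)$, where $u$ and $\tau$ are affine.

**Assumption 1.** *The set $\mathcal C=\{x:f_i(x)\le0,\ \forall i\in[m]\}$ has rational data. The input includes a rational point $x_0$ and rationals $r,R>0$ such that $f_i(x_0)<0$ for all $i$ and $B(x_0,r)\subseteq\mathcal C\subseteq B(x_0,R)$.*

Linear equality constraints, if any, are assumed to have been eliminated.

### 2.1. The reflection modulus of a constraint

**Definition 1.** Let $\kappa:[0,1]\to\mathbb R_+$ be continuous and non-decreasing, with $\kappa(0)=0$. The constraint $f\le0$ has *modulus* $\kappa$ if, for every $x$ with $f(x)<0$, there are an affine function $a_x$ with $a_x(x)=1$ and a function $\rho_x\ge0$ such that, for all $y,h\in\mathbb R^n$ and $\lambda\in[0,1]$,
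$$f(y)\le0\iff\rho_x(y-x)\le a_x(y),\qquad\text{and}\qquad\rho_x(-\lambda h)\le\kappa(\lambda)\rho_x(h).$$

In words, $\kappa$ controls how the nonlinear part of the constraint behaves under reflection through $x$.

Let $\mathcal D_d$ be the cone of convex univariate polynomials $D$ of degree at most $d$ with $D(0)=D'(0)=0$. Define
$$\kappa_d(\lambda):=\max\{D(\lambda):D\in\mathcal D_d,\ D(-1)=1\}.$$
Every nonzero $D\in\mathcal D_d$ has $D(-1)>0$, since otherwise it would vanish on $[-1,0]$. The maximum is therefore over a compact set. It follows that $\kappa_d$ is continuous and non-decreasing on $[0,1]$, that $\kappa_d(0)=0$, and that $D(\lambda)\le\kappa_d(\lambda)D(-1)$ for all $D\in\mathcal D_d$. Clearly $\kappa_2(\lambda)=\lambda^2$.

**Lemma 1.** *Constraints in $\mathsf{Poly}_d$ have modulus $\kappa_d$, and constraints in $\mathsf{SOC}$ have modulus $\kappa(\lambda)=\lambda$. In both cases, for rational $f$ and $x$, the function $a_x$ is rational and computable in polynomial time.*

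*Proof.* For $\mathsf{Poly}_d$, take
$$a_x(y)=1+\frac{\nabla f(x)^\top(y-x)}{f(x)},\qquad \rho_x(h)=\frac{f(x+h)-f(x)-\nabla f(x)^\top h}{|f(x)|}.$$
Then $f(y)/|f(x)|=\rho_x(y-x)-a_x(y)$. The polynomial $t\mapsto\rho_x(-th)$ belongs to $\mathcal D_d$, which gives the reflection inequality.

For $\mathsf{SOC}$, let $\xi(y)=(\tau(y),u(y))$, and consider the Lorentz form $\langle(\tau,u),(\tau',u')\rangle=\tau\tau'-u^\top u'$. Take $a_x(y)=\langle\xi(x),\xi(y)\rangle/\langle\xi(x),\xi(x)\rangle$. The vector $\xi(y)-a_x(y)\xi(x)$ is linear in $y-x$. It lies in the Lorentz-orthogonal complement of $\xi(x)$, on which the form is negative definite. Hence
$$\frac{\langle\xi(y),\xi(y)\rangle}{\langle\xi(x),\xi(x)\rangle}=a_x(y)^2-\rho_x(y-x)^2$$
for a seminorm $\rho_x$. Finally, $f(y)\le0$ holds if and only if $\langle\xi(y),\xi(y)\rangle\ge0$ and $a_x(y)\ge0$. □

From now on, $\kappa$ is the modulus of the class under consideration.

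**Definition 2.** For $\sigma\in[0,1]$, $\Phi(\sigma)$ is the unique solution $\mu\in[0,\sigma]$ of
$$\mu+(1+\sigma)\kappa(\mu)=\sigma.\tag{2}$$

Equation (2) forces $\kappa(\mu)<1$ and can be written $\sigma=\mu+(1+\mu)\kappa(\mu)/(1-\kappa(\mu))$. The last term is non-decreasing in $\mu$, so $\Phi$ is increasing and 1-Lipschitz.

### 2.2. Certificates and cuts

Let $a_{i,x}$ denote the affine function attached to the $i$th constraint. Maximizing these $m$ functions over $\mathcal C$ either certifies that $x$ is central or separates $x$ from $\mathcal X_\sigma$.

**Proposition 1.** *Suppose that all constraints have modulus $\kappa$. Let $x$ be strictly feasible and $\sigma\in(0,1]$.*

*(a) If $a_{i,x}(y)\le1+1/\sigma$ for all $i\in[m]$ and $y\in\mathcal C$, then $\operatorname{sym}(x,\mathcal C)\ge\Phi(\sigma)$.*

*(b) If $a_{i,x}(y)>1+1/\sigma$ for some $i\in[m]$ and $y\in\mathcal C$, then $a_{i,x}(x')>a_{i,x}(x)$ for all $x'\in\mathcal X_\sigma$.*

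*Proof.* We drop the indices $i,x$.

(a) Let $\mu=\Phi(\sigma)$, $y\in\mathcal C$ and $z=x-\mu(y-x)$. By (2), we have $(\mu+\kappa(\mu))(1+1/\sigma)=1+\mu$. Therefore
$$\rho(z-x)\le\kappa(\mu)\rho(y-x)\le\kappa(\mu)a(y)\le1+\mu-\mu a(y)=a(z),$$
where the second inequality holds because $y$ satisfies the same constraint. This is true for each $i$, so $z\in\mathcal C$.

(b) The function $a$ is non-negative on $\mathcal C$, and $(1+\sigma)x'-\sigma y\in\mathcal C$. Hence $(1+\sigma)a(x')\ge\sigma a(y)>1+\sigma$. □

### 2.3. A polynomial-time algorithm

A *test* is a polynomial-time procedure whose input is a rational strictly feasible point $x$ and rationals $\sigma,\eta\in(0,1]$. It either *accepts*, or returns a rational $g\ne0$ such that $g^\top x'\ge g^\top x$ for all $x'\in\mathcal X_\sigma$.

**Lemma 2.** *Suppose that Assumption 1 holds and that a test is available. Given $\eta=2^{-k}$, one can compute, in time polynomial in the input size and $k$, a number $\sigma\in[0,1]$ with $\operatorname{sym}(\mathcal C)\le\sigma+2\eta$. If $\sigma>0$, one also obtains a point $x$ such that the test accepts $(x,\sigma,\eta)$.*

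The proof combines bisection with the ellipsoid method and is given in Appendix A.1.

**Theorem 1.** *Consider constraints in $\mathsf{Poly}_d$ or in $\mathsf{SOC}$, under Assumption 1. Given $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input size and $\log(1/\varepsilon)$, a point $\hat x\in\mathcal C$ and a number $\hat\sigma\in[0,1]$ such that*
$$\Phi(\hat\sigma)\le\operatorname{sym}(\hat x,\mathcal C)\le\operatorname{sym}(\mathcal C)\le\hat\sigma+\varepsilon.$$
*In particular, $\operatorname{sym}(\hat x,\mathcal C)\ge\Phi(\operatorname{sym}(\mathcal C))-\varepsilon$.*

*Proof.* Under Assumption 1, the maximum of a rational affine function over $\mathcal C$ can be computed to any accuracy in polynomial time (Grötschel et al. 1993, Chapter 4). On input $(x,\sigma,\eta)$, compute rationals $M_i$ with
$$0\le M_i-\max_{y\in\mathcal C}a_{i,x}(y)\le\eta.$$
If $M_i>1+1/\sigma+\eta$ for some $i$, then $a_{i,x}$ is not constant, and we return its gradient. Otherwise, we accept. By Proposition 1(b), this is a test.

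Apply Lemma 2 with $\eta\in(\varepsilon/6,\varepsilon/3]$. If $\sigma\le\eta$, output $(x_0,0)$. Otherwise, output $\hat x=x$ and $\hat\sigma=\sigma-\eta$. In the latter case $1/\sigma+\eta\le1/\hat\sigma$, so Proposition 1(a) gives $\operatorname{sym}(\hat x,\mathcal C)\ge\Phi(\hat\sigma)$. In both cases, $\operatorname{sym}(\mathcal C)\le\hat\sigma+3\eta$. The last claim follows because $\Phi$ is increasing and 1-Lipschitz. □

### 2.4. Analytic expressions for the loss

The next estimate is proved in Appendix A.2 using Jacobi polynomials.

**Lemma 3.** *Let $c_d:=d(d+2)/8$. For $\lambda\in[0,1]$, we have $\kappa_d(\lambda)\ge c_d\lambda^2$. If moreover $(c_d-1)\lambda<1$, then*
$$\kappa_d(\lambda)\le\frac{c_d\lambda^2}{1-(c_d-1)\lambda}.$$

**Proposition 2.** *For the class $\mathsf{Poly}_d$ and every $s\ge1$,*
$$s+c_d\,\frac{s+1}{s+c_d}\ \le\ \frac1{\Phi(1/s)}\ \le\ s+c_d.$$

*Proof.* By (2), $\mu=\Phi(1/s)$ solves $s\mu+(1+s)\kappa_d(\mu)=1$, and the left-hand side is increasing in $\mu$. At $\lambda=1/(s+c_d)$, Lemma 3 gives $(1+s)\kappa_d(\lambda)\le c_d\lambda$, so $s\lambda+(1+s)\kappa_d(\lambda)\le1$. Thus $\mu\ge1/(s+c_d)$. In turn,
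$$\frac1\mu-s=(1+s)\frac{\kappa_d(\mu)}{\mu}\ge(1+s)c_d\,\mu\ge c_d\,\frac{s+1}{s+c_d}.\qquad\square$$

**Table 1. Asymmetry guaranteed by Theorem 1, up to the accuracy parameter, for a body of asymmetry $s$.**

| Constraints | $\kappa(\lambda)$ | $\Phi(\sigma)$ | $1/\Phi(1/s)$ |
|---|---|---|---|
| Convex quadratic | $\lambda^2$ | $\sigma/(1+\sigma)$ | $s+1$ |
| Convex, degree at most $d$ | $\kappa_d(\lambda)$ | root of (2) | at most $s+d(d+2)/8$ |
| Second-order cone | $\lambda$ | $\sigma/(2+\sigma)$ | $2s+1$ |

Linear constraints have modulus $\kappa=0$, which gives $\Phi(\sigma)=\sigma$. This agrees with the known exact solvability for polyhedra.

## 3. Hardness of approximation

We now show that the loss in Theorem 1 is unavoidable.

**Theorem 2.** *Fix the class $\mathsf{Poly}_d$ or $\mathsf{SOC}$, and constants $\sigma\in(0,1)$ and $\mu\in(\Phi(\sigma),\sigma]$. Consider bodies $\mathcal C$ defined by constraints of this class and satisfying Assumption 1.*

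*(a) It is NP-hard to distinguish $\operatorname{sym}(\mathcal C)\ge\sigma$ from $\operatorname{sym}(\mathcal C)<\mu$.*

*(b) Suppose that $\sigma+\kappa(\sigma)<1$. Unless P = NP, no polynomial-time algorithm returns a point $x$ with $\operatorname{sym}(x,\mathcal C)\ge\mu$ for every $\mathcal C$ with $\operatorname{sym}(\mathcal C)\ge\sigma$.*

*For $d=2$, both statements remain true when every constraint is strictly convex, that is, for intersections of bounded ellipsoids.*

### 3.1. Construction of hard instances

We first construct a function that is negligible on a polytope if a formula is unsatisfiable, and nearly attains the modulus $\kappa(\mu)$ otherwise. The proof is in Appendix B.1.

**Lemma 4.** *Fix the class, $\mu\in(0,1]$ and $\eta>0$. From a Boolean formula $\varphi$, one can construct in polynomial time:*

- *a full-dimensional polytope $\mathcal K=-\mathcal K$, given by inequalities that are strict at $0$;*
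- *a convex function $G\ge0$ with $G(0)=0$, such that $G(y)\le t$ is a rational constraint of the class in the variables $(y,t)$;*
- *a polynomial-time criterion that declares certain points of $\mathcal K$, including $0$, to be "small".*

*They have the following properties.*

*(i) $G(-\lambda y)\le\kappa(\lambda)G(y)$ for all $y$ and all $\lambda\in[0,1]$.*

*(ii) Some linear bijection $T$ preserves $\mathcal K$ and $G$ and satisfies $I+T+\dots+T^q=0$ for some $q\ge1$.*

*(iii) If $\varphi$ is unsatisfiable, then every $y\in\mathcal K$ is small and satisfies $G(y)\le\eta$.*

*(iv) If $\varphi$ is satisfiable, then there is $\bar y\in\mathcal K$ such that $G(\bar y)=1$ and $G((1+\mu)y-\mu\bar y)\ge\kappa(\mu)-\eta$ for every small $y$.*

Fix $\sigma$ and $\mu$ as in Theorem 2. Decreasing $\mu$ strengthens both statements, so we may take $\mu$ rational. Let $\alpha_0=\sigma/(1+\sigma)<1/2$. The inequality $\mu>\Phi(\sigma)$ is equivalent to $(1+\mu)\alpha_0-\mu<\kappa(\mu)$. We can therefore fix rationals $\alpha,\eta>0$ and an integer $N$ such that
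$$\alpha_0+2\eta\le\alpha\le\tfrac12,\qquad(1+\mu)\alpha-\mu<\kappa(\mu)-\eta,\qquad N\ge1+1/\eta.\tag{3}$$

Given formulas $\varphi_1,\dots,\varphi_N$, let $(\mathcal K_j,G_j)$ be obtained from $\varphi_j$ by Lemma 4. Define
$$\mathcal C=\big\{(t,y_1,\dots,y_N):\ t\in[0,1]^N,\ \mathbf e^\top t=\alpha N,\ \ y_j\in\mathcal K_j,\ G_j(y_j)\le t_j,\ \forall j\in[N]\big\}.\tag{4}$$
After $t_N$ is eliminated, $\mathcal C$ satisfies Assumption 1. Indeed, the point $(\alpha\mathbf e,0)$ is strictly feasible. A radius $R$ is obtained by linear optimization over the linear constraints. A radius $r$ is obtained from the slacks at this point and Lipschitz bounds on the constraints.

**Lemma 5.** *Let $\mathbf e^\top t=\alpha N$. Suppose that, for each $j\in[N]$, one of the following holds:*

1. *$\varphi_j$ is unsatisfiable and $\alpha_0+\eta\le t_j\le1-\alpha_0$;*
2. *$t_j=1-\alpha_0$ and $\sigma+\kappa(\sigma)\le1$.*

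*Then $\operatorname{sym}((t,0),\mathcal C)\ge\sigma$.*

*Proof.* Take $(t',y')\in\mathcal C$, and set $t''=(1+\sigma)t-\sigma t'$ and $y''=-\sigma y'$. Then $\mathbf e^\top t''=\alpha N$, $y''_j\in\mathcal K_j$, and $t''_j\le(1+\sigma)(1-\alpha_0)=1$. It remains to check that $G_j(y''_j)\le t''_j$, which also gives $t''_j\ge0$.

In the first case, property (iii) yields
$$t''_j\ge(1+\sigma)(\alpha_0+\eta)-\sigma\ge\eta\ge G_j(y''_j).$$
In the second case, $G_j(y'_j)\le t'_j\le1$ and property (i) yield
$$t''_j\ge1-\sigma\ge\kappa(\sigma)\ge\kappa(\sigma)G_j(y'_j)\ge G_j(y''_j).\qquad\square$$

**Lemma 6.** *Let $(t,y)\in\mathcal C$. Suppose that, for some $j$, the formula $\varphi_j$ is satisfiable, $y_j$ is small, and $t_j\le\alpha$. Then $\operatorname{sym}((t,y),\mathcal C)<\mu$.*

*Proof.* By (3), $\alpha N\ge1$, so there is $t'\in[0,1]^N$ with $\mathbf e^\top t'=\alpha N$ and $t'_j=1$. Let $y'_j$ be the point $\bar y$ of property (iv), and let the other blocks of $y'$ be zero. Then $(t',y')\in\mathcal C$. However,
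$$(1+\mu)t_j-\mu t'_j\le(1+\mu)\alpha-\mu<\kappa(\mu)-\eta\le G_j\big((1+\mu)y_j-\mu y'_j\big),$$
so $(1+\mu)(t,y)-\mu(t',y')\notin\mathcal C$. □

### 3.2. Proof of Theorem 2

(a) Take $\varphi_1=\dots=\varphi_N=\varphi$. If $\varphi$ is unsatisfiable, Lemma 5 with $t=\alpha\mathbf e$ gives $\operatorname{sym}(\mathcal C)\ge\sigma$.

Suppose that $\varphi$ is satisfiable and that $\mathcal X_\mu$ contains a point $(t,y)$. Applying $T$ to every block $y_j$ is a linear bijection of $\mathcal C$, so it preserves the convex set $\mathcal X_\mu$. Averaging over $I,T,\dots,T^q$ shows that $(t,0)\in\mathcal X_\mu$. Since some $t_j$ is at most $\alpha$, this contradicts Lemma 6. Hence $\operatorname{sym}(\mathcal C)<\mu$.

(b) Suppose that such an algorithm exists. We use it to discard one of any $N$ formulas in such a way that, if one of them is satisfiable, a satisfiable one remains.

Run the algorithm on (4), stopping it at its time bound. If it does not return a point of $\mathcal C$, discard any formula. If it returns $(t,y)\in\mathcal C$, choose $j$ with $t_j\le\alpha$. Discard $\varphi_j$ if $y_j$ is small, and discard any other formula if it is not.

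This rule could fail only when exactly one formula, say $\varphi_{j_0}$, is satisfiable. In that case, define
$$t^\star_{j_0}=1-\alpha_0,\qquad t^\star_l=\alpha-\frac{1-\alpha_0-\alpha}{N-1}\in[\alpha-\eta,\alpha]\quad(l\ne j_0).$$
By (3), Lemma 5 applies to $t^\star$, so $\operatorname{sym}(\mathcal C)\ge\sigma$. The algorithm therefore returns a point $(t,y)\in\mathcal X_\mu$. If $y_j$ is small, Lemma 6 gives $j\ne j_0$. If $y_j$ is not small, property (iii) gives $j=j_0$. Either way, $\varphi_{j_0}$ is kept.

We can now decide whether a formula $\varphi$ is satisfiable. Start from the list $(\varphi)$. For each variable in turn, replace every formula in the list by its two restrictions, then apply the rule to groups of $N$ formulas until fewer than $N$ remain. At all times, the list contains a satisfiable formula if and only if $\varphi$ is satisfiable. At the end, it contains only formulas without variables. Since $N$ is a constant, this takes polynomial time, so P = NP.

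The statement on strictly convex constraints follows by a perturbation argument, given in Appendix B.2. □

**Remark 1.** The condition in (b) reads $\sigma<(\sqrt5-1)/2$ for quadratic constraints and $\sigma<1/2$ for second-order cone constraints. We do not claim (b) for larger $\sigma$. Indeed, when $\operatorname{sym}(\mathcal C)=1$, the Minkowski center is simply the center of the bounding box of $\mathcal C$.

### 3.3. Approximation thresholds

**Corollary 1.** *Fix an even $d\ge2$, and consider constraints in $\mathsf{Poly}_d$ under Assumption 1. Given $\varepsilon\in(0,1)$, one can compute, in time polynomial in the input size and $\log(1/\varepsilon)$, a point $\hat x$ and an interval of length at most $d(d+2)/8+\varepsilon$ that contains both $s(\hat x,\mathcal C)$ and $s(\mathcal C)$.*

*Conversely, let $0\le c<d(d+2)/8$. Unless P = NP, no polynomial-time algorithm always returns a point $x$ with $s(x,\mathcal C)\le s(\mathcal C)+c$, and none always returns an interval of length $c$ containing $s(\mathcal C)$.*

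*Proof.* Apply Theorem 1 with accuracy $\varepsilon'=\varepsilon/(2n^2)$. Since $\operatorname{sym}(\mathcal C)\ge1/n$, we have $\hat\sigma+\varepsilon'\ge1/n$ and $\hat\sigma\ge1/(2n)$. By Proposition 2, both asymmetries lie in $[1/(\hat\sigma+\varepsilon'),\ 1/\hat\sigma+c_d]$. The length of this interval is at most $c_d+2n^2\varepsilon'$.

For the converse, Proposition 2 shows that $1/\Phi(\sigma)-1/\sigma\to c_d$ as $\sigma\to0$. Choose $\sigma$ small enough that $\sigma+\kappa_d(\sigma)<1$ and $1/\Phi(\sigma)>1/\sigma+c$. Then apply Theorem 2 with $1/\mu=1/\sigma+c$. □

**Corollary 2.** *Under Assumption 1, for every fixed $\varepsilon\in(0,1)$, the symmetry of an intersection of ellipsoids can be approximated in polynomial time within a factor $2+\varepsilon$, and it is NP-hard to approximate within a factor $2-\varepsilon$. For second-order cone constraints, the same holds with $3$ in place of $2$.*

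*Proof.* The ratio $\sigma/\Phi(\sigma)$ equals $1+\sigma$ in the first case and $2+\sigma$ in the second. The algorithms follow from Theorem 1 and $\operatorname{sym}(\mathcal C)\ge1/n$. Hardness follows from Theorem 2(a), with $\sigma$ close to 1 and $\mu$ close to $\Phi(\sigma)$. □

## 4. Intersection of ellipsoids

### 4.1. Second-order cone formulation

Let $f_i(x)=\|A_i(x-\bar x_i)\|^2-1$ and $Q_i=A_i^\top A_i$ for $i\in[m]$. Assume that $\mathcal C$ is bounded and has a strictly feasible point. We do not need the $Q_i$ to be simultaneously diagonalizable. In this case, the ellipsoid method can be replaced by an explicit formulation:
$$\begin{aligned}\max_{x,\ (v_{ik}),\ \lambda\in[0,1/2]}\ \lambda\quad\text{s.t.}\quad&(1+\lambda)\|A_i(x-\bar x_i)\|^2+2\lambda\sum_{k\in[m]}\Big(\|v_{ik}\|+v_{ik}^\top A_k(\bar x_k-\bar x_i)\Big)\le1-\lambda,&&\forall i\in[m],\\&\sum_{k\in[m]}A_k^\top v_{ik}=-Q_i(x-\bar x_i),&&\forall i\in[m].\end{aligned}\tag{5}$$
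For fixed $\lambda$, this is a second-order cone feasibility problem.

We compare (5) with the semidefinite relaxation of the inner problem of (1). That relaxation accepts $(x,\lambda)$ if $x\in\mathcal C$ and, for all $i\in[m]$,
$$f_i(x+\lambda(x-y))+\lambda^2\operatorname{tr}(Q_iS)\le0\quad\text{whenever }S\succeq0\text{ and }f_k(y)+\operatorname{tr}(Q_kS)\le0,\ \forall k\in[m].\tag{6}$$
For two diagonal matrices $Q_i$, the substitution $z_j=y_j^2+S_{jj}$ turns (6) into the relaxation of den Hertog et al. (2024, Lemmas 5 and 6). For general $m$, it is the extension suggested in their Section 5.4.

**Proposition 3.** *Every pair $(x,\lambda)$ feasible for (5) satisfies $x\in\mathcal C$, condition (6), and $\operatorname{sym}(x,\mathcal C)\ge\lambda$. The feasible values of $\lambda$ form an interval that contains $0$ and $\operatorname{sym}(\mathcal C)/(1+\operatorname{sym}(\mathcal C))$.*

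Thus (5) can be solved by bisection. Both (5) and the relaxation (6) attain at least half of the optimal symmetry, whatever the number and position of the ellipsoids.

*Proof.* By conic duality and strict feasibility, for every vector $g$,
$$\max_{y\in\mathcal C}g^\top(y-\bar x_i)=\min\Big\{\sum_k\big(\|v_k\|+v_k^\top A_k(\bar x_k-\bar x_i)\big):\sum_kA_k^\top v_k=g\Big\}.$$
Take $g=-Q_i(x-\bar x_i)$. Then $(x,\lambda)$ is feasible for (5) if and only if
$$f_i(x)\le\lambda\,\ell_i(y),\quad\forall y\in\mathcal C,\ \forall i\in[m],\qquad\text{where }\ell_i(y):=f_i(x)+\nabla f_i(x)^\top(y-x).\tag{7}$$
On $\mathcal C$, we have $\ell_i\le f_i\le0$. Hence (7) implies $x\in\mathcal C$, and (7) remains true when $\lambda$ decreases.

Because $f_i$ is quadratic,
$$f_i(x+\lambda(x-y))-\lambda^2f_i(y)=(1+\lambda)\big(f_i(x)-\lambda\ell_i(y)\big).$$
Any pair $(y,S)$ as in (6) has $y\in\mathcal C$ and $\operatorname{tr}(Q_iS)\le-f_i(y)$. So (7) implies (6), and taking $S=0$ gives $\operatorname{sym}(x,\mathcal C)\ge\lambda$.

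Finally, let $x$ be a Minkowski center and $\sigma=\operatorname{sym}(\mathcal C)$. For $y\in\mathcal C$, convexity gives
$$0\ge f_i(x+\sigma(x-y))\ge(1+\sigma)f_i(x)-\sigma\ell_i(y).$$
This is (7) with $\lambda=\sigma/(1+\sigma)$. □

### 4.2. A fixed number of ellipsoids

For $m=2$, the bound of Proposition 3 is no better than the symmetry $1/2$ of the analytic center. However, when $m$ is fixed the loss can be removed, by combining Lemma 2 with the following result (Bienstock 2016, Theorem 1.3).

> Consider a feasible system with a fixed number of rational quadratic inequalities, at least one of them strictly convex. Given a rational quadratic objective and $\zeta\in(0,1)$, one can compute a point that violates each inequality by at most $\zeta$ and whose objective value is at least the maximum minus $\zeta$. The time is polynomial in the input size and $\log(1/\zeta)$.

**Proposition 4.** *Fix $m$, and consider $m$ convex quadratic constraints under Assumption 1. A point $\hat x$ with $\operatorname{sym}(\hat x,\mathcal C)\ge\operatorname{sym}(\mathcal C)-\varepsilon$ can be computed in time polynomial in the input size and $\log(1/\varepsilon)$.*

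*Proof.* Add the redundant constraint $\|x-x_0\|^2\le R^2$, and let $\nu=\min_k|f_k(x_0)|$. On input $(x,\sigma,\eta)$, set $\delta=\eta\min_k|f_k(x)|$ and $F_i(y)=f_i((1+\sigma)x-\sigma y)$.

Apply Bienstock's algorithm to $F_i$ with accuracy $\zeta\le\nu$, and let $\hat y_i$ be its output. By convexity, $y_i=(\nu\hat y_i+\zeta x_0)/(\nu+\zeta)$ lies in $\mathcal C$. Moreover, $\|\hat y_i-y_i\|=(\zeta/\nu)\|y_i-x_0\|\le\zeta R/\nu$. The function $F_i$ has a Lipschitz constant of polynomial encoding length on $B(x_0,2R)$. Hence a value of $\zeta$ of polynomial encoding length ensures that $F_i(y_i)\ge\max_{\mathcal C}F_i-\delta$.

If $F_i(y_i)>0$ for some $i$, return $g=-\nabla f_i((1+\sigma)x-\sigma y_i)$. This vector is nonzero because $f_i$ takes negative values. For $x'\in\mathcal X_\sigma$,
$$0\ge f_i((1+\sigma)x'-\sigma y_i)\ge F_i(y_i)-(1+\sigma)g^\top(x'-x),$$
so $g^\top x'\ge g^\top x$.

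Otherwise, accept. In this case, for all $i$ and all $y\in\mathcal C$,
$$f_i\big(x+(1-\eta)\sigma(x-y)\big)\le(1-\eta)\delta+\eta f_i(x)\le0,$$
so $\operatorname{sym}(x,\mathcal C)\ge\sigma-\eta$. Now apply Lemma 2 with $\eta\in(\varepsilon/6,\varepsilon/3]$, and return the accepted point, or $x_0$ if $\sigma=0$. □

## 5. Conclusion

Although the robust formulation of a Minkowski center involves convex maximization, linear optimization over the body is enough to approximate it. For convex polynomial constraints of fixed even degree $d$, the loss in asymmetry is at most $d(d+2)/8$ plus any prescribed tolerance, and this constant is optimal unless P = NP.

One question remains open. For nearly symmetric bodies, in the sense that $\sigma+\kappa(\sigma)\ge1$, Theorem 2 settles how well the symmetry can be estimated, but not how central a point one can find. The practical performance of (5) also remains to be evaluated.

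## Appendix A: Linearization: Omitted proofs

### A.1. Proof of Lemma 2

We first show that $\mathcal X_\sigma$ contains a ball of radius $\eta r/2$ whenever $\sigma^\star:=\operatorname{sym}(\mathcal C)\ge\sigma+\eta$. Let $x^\star$ be a Minkowski center. Set $\beta=\sigma/\sigma^\star$ and $\theta=(1-\beta)/(1+\sigma)\ge\eta/2$. For all $y,z\in\mathcal C$,
$$(1+\sigma)\big((1-\theta)x^\star+\theta z\big)-\sigma y=\beta\big((1+\sigma^\star)x^\star-\sigma^\star y\big)+(1-\beta)z\in\mathcal C.$$
Hence $\mathcal X_\sigma\supseteq(1-\theta)x^\star+\theta\mathcal C$, which proves the claim.

We use the central-cut ellipsoid method (Grötschel et al. 1993, Theorem 3.2.1). It applies to a closed convex set contained in a known ball. If it receives a separating hyperplane, to a prescribed precision, at each center it visits, then it outputs an ellipsoid of volume at most $v$ that contains the set. Its running time is polynomial in the input size and $\log(1/v)$.

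For a given $\sigma>0$, run this method on $\mathcal X_\sigma\subseteq B(x_0,R)$, with $v$ smaller than the volume of a ball of radius $\eta r/2$.

- If the current center $x$ has $f_i(x)\ge0$ for some $i$, cut with a subgradient of $f_i$ at $x$. Its norm is at least $|f_i(x_0)|/\|x-x_0\|$, so its direction can be computed to the required precision.
- Otherwise, call the test. Stop if it accepts, and use its cut if it does not.

In polynomial time, we either find an accepted point or conclude that $\operatorname{sym}(\mathcal C)<\sigma+\eta$.

Finally, bisect over the multiples of $\eta$. Start from $\sigma_-=0$ and $\sigma_+=1$, and run the above procedure at the midpoint. The midpoint replaces $\sigma_-$ if a point is accepted, and replaces $\sigma_+$ otherwise. The inequality $\operatorname{sym}(\mathcal C)\le\sigma_++\eta$ holds throughout. After $k$ steps, $\sigma_+=\sigma_-+\eta$, and we output $\sigma_-$. □

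### A.2. Proof of Lemma 3

Write $d=2k$ and $c=c_d=k(k+1)/2$. For $D\in\mathcal D_d$, Taylor's formula gives
$$D(-1)=\int_{-1}^0(1+t)D''(t)\,dt,\qquad D(\lambda)=\lambda^2\int_0^1(1-t)D''(\lambda t)\,dt.$$

Let $P_j(t)$ be the Jacobi polynomial $P_j^{(0,1)}(1+2t)$. We use the following classical facts (Szegő 1975, Chapters 3 and 4):
$$\int_{-1}^0(1+t)P_j(t)P_l(t)\,dt=\frac{\delta_{jl}}{2j+2},\qquad P_j(0)=1,\qquad P_j'(0)=b_j:=j(j+2),$$
and all roots of $P_j$ lie in $(-1,0)$. Writing $P_j(t)=\prod_l(1+t/r_l)$ with $r_l>0$, we obtain $1\le P_j(t)\le e^{b_jt}$ for $t\ge0$. Below, sums over $j$ range from $0$ to $k-1$.

*Lower bound.* Let $p=\sum_j(2j+2)P_j$, and define $D\in\mathcal D_d$ by $D''=p^2/(2c)$. Since $\sum_j(2j+2)=2c$, we have $D(-1)=1$, and $D''(t)\ge2c$ for $t\ge0$. Hence $D(\lambda)\ge c\lambda^2$.

*Upper bound.* Let $D\in\mathcal D_d$ satisfy $D(-1)=1$. The polynomial $D''$ is non-negative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $k-1$. Expand each of these in the basis $(P_j)$ and apply the Cauchy–Schwarz inequality. This gives $D''(t)\le\sum_j(2j+2)P_j(t)^2$. Since $\int_0^1(1-t)e^{zt}dt=\sum_{l\ge0}z^l/(l+2)!$, we obtain
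$$D(\lambda)\le\lambda^2\sum_{l\ge0}\frac{2^{l+1}\lambda^l}{(l+2)!}\sum_j(j+1)b_j^l.$$
The term $l=0$ of the series equals $c$. Moreover,
$$\sum_j(j+1)b_j=\frac{(k-1)k(k+1)(k+2)}4=c(c-1),\qquad b_j\le k^2-1\le2(c-1).$$
For $l\ge1$, the $l$th term is therefore at most
$$\frac{4^l}{(l+2)!}\,c(c-1)^l\lambda^l\le c(c-1)^l\lambda^l.$$
Summing the geometric series concludes the proof. □

## Appendix B: Hardness: Omitted proofs

### B.1. Proof of Lemma 4

We use the hardness of Label Cover (Arora et al. 1998, Raz 1998).

> For every $\delta>0$, there are a finite alphabet $\Sigma$ and a polynomial-time map from formulas $\varphi$ to bipartite graphs $(U,V,E)$ without isolated vertices, equipped with maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$, with the following property. Say that a labeling $L:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\pi_e(L(u))=L(v)$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no labeling satisfies more than $\delta|E|$ edges.

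An integer $q\ge1$ and a rational $\omega>0$ are fixed below. They depend only on the class, $\mu$ and $\eta$. We take $\delta=\omega^2/(q+1)$.

*The polytope.* Let $\mathcal K_0$ be the set of vectors $z\in\mathbb R^{(U\cup V)\times\Sigma}$ such that
$$\sum_a|z_{u,a}|\le1\quad(u\in U),\qquad z_{v,b}=\sum_{a:\pi_e(a)=b}z_{u,a}\quad(e=(u,v)\in E,\ b\in\Sigma).$$
Each constraint of the first type amounts to $2^{|\Sigma|}$ linear inequalities, which is a constant number. Together, the constraints imply $\sum_b|z_{v,b}|\le1$ for $v\in V$. Define
$$\mathcal K=\Big\{y=(y^0,\dots,y^q)\in\mathcal K_0^{q+1}:\sum_ly^l=0\Big\},\qquad|y|^2=\frac1{|E|}\sum_{l=0}^q\ \sum_{(u,v)\in E}\ \sum_b(y^l_{v,b})^2.$$
We make $\mathcal K$ full-dimensional by working in a rational basis of the subspace defined by its equalities. Call $y\in\mathcal K$ small if $|y|\le\omega$. Let $T$ be the cyclic shift of the blocks $y^l$. It preserves $\mathcal K$ and $|\cdot|$, and $I+T+\dots+T^q=0$ on this subspace.

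Suppose that $\varphi$ is unsatisfiable, and let $z\in\mathcal K_0$. Label the vertices independently, giving label $a$ to vertex $w$ with probability at least $|z_{w,a}|$. An edge $e=(u,v)$ is then satisfied with probability at least
$$\sum_b|z_{v,b}|\sum_{a:\pi_e(a)=b}|z_{u,a}|\ \ge\ \sum_bz_{v,b}^2.$$
Averaging over the edges and summing over the blocks gives $|y|^2\le(q+1)\delta=\omega^2$ on $\mathcal K$. Thus every point of $\mathcal K$ is small.

Suppose instead that $\varphi$ is satisfiable. The indicator vector $z^\star$ of a labeling that satisfies all edges belongs to $\mathcal K_0$. Hence
$$\tilde y=(z^\star,-z^\star/q,\dots,-z^\star/q)\in\mathcal K,\qquad|\tilde y|^2=1+1/q\in[1,2].$$

*The function $G$ for $\mathsf{SOC}$.* Take $q=1$, $\omega\le\eta/2$, and $G(y)=|y|$. This is the Euclidean norm of a rational linear image of $y$: for each term $(y^l_{v,b})^2$ in the sum, list $y^l_{v,b}/|E|$ exactly $|E|$ times. Properties (i)–(iii) are immediate. For (iv), take $\bar y=-\tilde y/|\tilde y|$. For small $y$, the triangle inequality gives $G((1+\mu)y-\mu\bar y)\ge\mu-2\omega\ge\kappa(\mu)-\eta$.

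*The function $G$ for $\mathsf{Poly}_d$.* Rational polynomials are dense in $\mathcal D_d$, as one sees by writing $D''$ as a sum of squares. Choose a nonzero rational $D\in\mathcal D_d$ with $D(\mu)/D(-1)>\kappa_d(\mu)-\eta/2$.

Let $D_q(t):=D(t)+qD(-t/q)$. Since $D(t)=O(t^2)$ near $0$, we have $D_q\to D$ pointwise as $q\to\infty$. We can therefore fix $q$ and rescale $D$ by a rational factor so that
$$D_q(-1)=1,\qquad D_q(\mu)\ge\kappa_d(\mu)-\eta/2.$$
Let $\beta=\max_{[-1,1]}D''$, and fix $\omega$ such that $\beta\omega^2/2\le\eta$ and $3\beta\omega\le\eta/2$. Define
$$G(y)=\frac1{|E|}\sum_{l=0}^q\ \sum_{(u,v)\in E}\ \sum_bD(y^l_{v,b}).$$

The function $G$ is a non-negative convex polynomial of degree at most $d$. Property (i) holds because $t\mapsto G(-ty)$ belongs to $\mathcal D_d$. Property (ii) holds because $G$ is invariant under $T$. All coordinates $y^l_{v,b}$ lie in $[-1,1]$ on $\mathcal K$, so $G(y)\le\beta|y|^2/2$ there, which gives (iii).

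For (iv), observe that $G(t\tilde y)=D_q(t)$. Take $\bar y=-\tilde y$, so that $G(\bar y)=1$. Since $|D'(t)|\le\beta|t|$ on $[-1,1]$, the Cauchy–Schwarz inequality gives, for small $y$,
$$|\nabla G(\mu\tilde y)^\top y|\le\beta|\tilde y|\,|y|\le\sqrt2\,\beta\omega.$$
By convexity,
$$G((1+\mu)y-\mu\bar y)\ge G(\mu\tilde y)+(1+\mu)\nabla G(\mu\tilde y)^\top y\ge D_q(\mu)-3\beta\omega\ge\kappa_d(\mu)-\eta.\qquad\square$$

### B.2. Proof of Theorem 2 for strictly convex constraints

Let $\mathcal C$ be defined by convex quadratic constraints and satisfy Assumption 1. Let $\nu=\min_i|f_i(x_0)|$, and let $\theta\in(0,1)$ be rational. Define $\mathcal C'$ by the strictly convex constraints
$$f_i(x)+\frac{\theta\nu}{R^2}\|x-x_0\|^2\le0,\quad\forall i\in[m].$$
Put $H(y)=(1-\theta)y+\theta x_0$. For $y\in\mathcal C$, we have $f_i(H(y))\le-\theta\nu$. Hence $H(\mathcal C)\subseteq\mathcal C'\subseteq\mathcal C$, and $\mathcal C'$ satisfies Assumption 1. These inclusions give, for $\lambda\ge0$,
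$$\begin{aligned}w-\lambda\mathcal C\subseteq\mathcal C&\ \Longrightarrow\ H(w)-(1-\theta)\lambda\mathcal C'\subseteq\mathcal C',\\ w-\lambda\mathcal C'\subseteq\mathcal C'&\ \Longrightarrow\ (w-\lambda\theta x_0)-(1-\theta)\lambda\mathcal C\subseteq\mathcal C.\end{aligned}$$

Set $\sigma'=\sigma/(1-\theta)$ and $\mu'=(1-\theta)\mu$. By the first implication, $\operatorname{sym}(\mathcal C)\ge\sigma'$ implies $\operatorname{sym}(\mathcal C')\ge\sigma$. By the second, any $x$ with $\operatorname{sym}(x,\mathcal C')\ge\mu$ yields the point $((1+\mu)x-\mu\theta x_0)/(1+\mu')$, whose symmetry in $\mathcal C$ is at least $\mu'$.

Both problems of Theorem 2 for $(\mathcal C,\sigma',\mu')$ thus reduce to the same problems for $(\mathcal C',\sigma,\mu)$. By continuity, for small $\theta$ the pair $(\sigma',\mu')$ satisfies each hypothesis of Theorem 2 that $(\sigma,\mu)$ satisfies. □

## References

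S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

A. I. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete & Computational Geometry*, 10:1–13, 1993.

R. Beigel, M. Kummer, and F. Stephan. Approximable sets. *Information and Computation*, 120(2):304–314, 1995.

M. Bellare and P. Rogaway. The complexity of approximating a nonlinear program. *Mathematical Programming*, 69:429–441, 1995.

A. Belloni and R. M. Freund. On the symmetry function of a convex set. *Mathematical Programming*, 111:57–93, 2008.

D. Bienstock. A note on polynomial solvability of the CDT problem. *SIAM Journal on Optimization*, 26(1):488–498, 2016.

R. Brandenberg and S. König. Sharpening geometric inequalities using computable symmetry measures. *Mathematika*, 61(3):559–580, 2015.

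A. Brieden. Geometric optimization problems likely not contained in APX. *Discrete & Computational Geometry*, 28:201–209, 2002.

R. D. Carr, L. K. Fleischer, V. J. Leung, and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. In *Proceedings of the 11th ACM-SIAM Symposium on Discrete Algorithms*, pages 106–115, 2000.

D. den Hertog, J. Pauphilet, and M. Y. Soali. Minkowski centers via robust optimization: Computation and applications. *Operations Research*, 72(5):2135–2152, 2024.

M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, second edition, 1993.

A. Nemirovski, C. Roos, and T. Terlaky. On maximization of quadratic form over intersection of ellipsoids with common center. *Mathematical Programming*, 86:463–473, 1999.

M. Ogihara. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24(5):1068–1081, 1995.

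R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 27(3):763–803, 1998.

G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.

P. Tseng. Further results on approximating nonconvex quadratic optimization by semidefinite programming relaxation. *SIAM Journal on Optimization*, 14(1):268–283, 2003.

Y. Xia, M. Yang, and S. Wang. Chebyshev center of the intersection of balls: complexity, relaxation and approximation. *Mathematical Programming*, 187:287–315, 2021.

Z. Xiong and R. M. Freund. Symmetry-dependence in rounding of a convex body. arXiv:2608.30876, 2026.

T. Zhang and Y. Xia. Sharp Dikin ellipsoid bounds at the analytic center of convex quadratic inequalities. arXiv:2612.34341, 2026.
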